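# MINIMAX ESTIMATES OF A HIGH-DIMENSIONAL NORMAL MEAN ON SHRINKING NEIGHBORHOODS ABOVE A THRESHOLD RADIUS

Claude

*Autonomous unpublished manuscript*

The mean of a $k$-variate normal law with identity covariance is estimated from $N$ i.i.d. observations with a known fraction $\varepsilon=r(k/N)^{1/2}$ of gross errors. Here $r$ is fixed, $\log N=o(k)$ and $k\log^2k=o(N)$. For $r\ge 2/(\pi-2)$, the smallest squared error that can be guaranteed with probability tending to one is shown to be asymptotically $k/N+\frac\pi2\varepsilon^2$. This is the variance of the sample mean plus the squared maximum bias of the univariate median. It is attained by an estimate that is efficient at the normal law. For $r<1$ the formula is false. For every $r$ the minimax error is determined to within 13 percent.

*AMS subject classifications.* Primary 62F35; secondary 62C20, 62H12.

*Key words and phrases.* Shrinking neighborhoods, ε-contamination, exact minimax constant, growing dimension, spiked random matrices.

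**0. Introduction.** Rieder (1980), following Huber (1968), judges an estimate of a real parameter by its largest probability of missing the parameter by more than a prescribed amount, over a neighborhood that shrinks as fast as the sampling error. At this rate both variance and bias enter the risk, and the minimax estimate is a compromise between them. In the normal case it lies between the mean, which has the smallest variance, and the median, which has the smallest bias. We ask what becomes of this theory when there are many parameters.

We treat the normal mean in dimension $k\to\infty$, with $\log N=o(k)$, $k\log^2k=o(N)$, and i.i.d. observations from an ε-contamination neighborhood. The balancing rate is now $\varepsilon=r(k/N)^{1/2}$. Intervals are replaced by balls, and all estimates are admitted. The main result (Theorem 3.1) says that, for known $r\ge2/(\pi-2)=1.7519\ldots$, the minimax squared error is

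$$\Big(1+\frac\pi2r^2+o(1)\Big)\frac kN .$$

So in this range no compromise is needed. The variance of the mean and the bias of the one-dimensional median are attained together. For $r<1$ they cannot be (Theorem 2.2), and the problem therefore changes its character between $r=1$ and $r=1.76$. Below $2/(\pi-2)$ we obtain bounds but not the exact value.

The classical multiparameter theory, cf. Rieder (1994), optimizes over influence curves and does not reach this result. An influence curve satisfies $\int IC(x)\cdot x\,dP_0=k$, so that $\sup|IC|\ge k^{1/2}$, and the corresponding bias is too large by a factor of order $k^{1/2}$; see also He and Simpson (1993). Chen, Gao and Ren (2018) show that the minimax squared error has the order $k/N+\varepsilon^2$. Later results, such as those of Peng and Neykov (2026) on constrained means and of Diakonikolas, Gao, Kane and Luo (2026) on adaptive confidence sets, also determine orders of magnitude. Constants have been studied when the sampling error is negligible. Diakonikolas et al. (2018) then come within a factor $2^{1/2}$ of the bias of the median, and Gupta, Hopkins and Price (2023) find the constant for laws with bounded covariance. We know of no published exact constant for the present problem when the two errors are of the same order.

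The difficulty is that, at this rate, the direction in which the gross errors act cannot be estimated consistently. A median taken along an estimated direction may therefore lose a term of the order $k/N$, which is the order we wish to determine. We show that, nevertheless, the distribution of the data along certain *unknown* directions, and the angles between these directions, can be estimated consistently on the scale of the contamination (Lemma 4.5). An inequality for positive measures shows that this information suffices (Lemma 3.3). The number $2/(\pi-2)$ comes from the threshold of Baik, Ben Arous and Péché (2005) for outlying sample eigenvalues.

Several ideas are borrowed. The removal of points by quadratic forms, and the separate treatment of a subspace of large variance, are from Diakonikolas et al. (2018). Inner products of vectors that cannot themselves be estimated are used by Kong and Valiant (2018). The cancellation in Lemma 4.5 is akin to the Onsager correction in message passing, cf. Bayati and Montanari (2011). Theorem 2.2 combines the hidden direction construction of Diakonikolas, Kane and Stewart (2017) with the second moment method, as in Banks et al. (2018).

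**1. The model.** Let $k=k_N$ satisfy

$$\log N=o(k),\qquad k\log^2k=o(N).\tag{1.1}$$

Fix $r\in(0,\infty)$. For $\theta\in\mathbb R^k$ let $P_\theta=\mathcal N(\theta,I)$, and put

$$s=(k/N)^{1/2},\qquad\varepsilon=rs,\qquad\mathcal P_{N,\theta}=\{(1-\varepsilon)P_\theta+\varepsilon H:\ H\text{ a probability measure}\}.\tag{1.2}$$

The observations $X_1,\dots,X_N$ are i.i.d. with law $Q\in\mathcal P_{N,\theta}$. We think of each as being *clean*, with law $P_\theta$, or an *outlier*, with law $H$, according to an unobserved coin.

DEFINITION 1.1. The risk of a measurable $T_N:(\mathbb R^k)^N\to\mathbb R^k$ at the radius $\tau$ is

$$R_N(T_N;\tau)=\sup_\theta\ \sup_{Q\in\mathcal P_{N,\theta}}Q^N(|T_N-\theta|>\tau s).$$

The minimax radius $\tau^*(r)$ is the infimum of all $\tau$ such that $R_N(T_N;\tau)\to0$ for some sequence $(T_N)$.

We write $\gamma=P_0$ and $\mu(f)=\int f\,d\mu$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms, and $\preceq$ is the semidefinite order. For vectors and matrices, $o_P(1)$ refers to $|\cdot|$ and $\|\cdot\|$.

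We use freely the concentration and Poincaré inequalities for the normal law, concentration on the sphere, symmetrization and contraction, Sudakov's minoration, and the bound $O_P((d/n)^{1/2})$ for empirical measures on classes of VC dimension $d$. Three further results are needed.

(1.3) If $n\asymp N$, Tukey's median $\tilde\theta$ of $n$ observations satisfies $|\tilde\theta-\theta|\le Cs$ with probability tending to one, uniformly in $\theta$ and $H$ (Chen, Gao and Ren (2018), Theorem 2.1).

(1.4) Consider independent positive semidefinite $k\times k$ matrices of norm at most $L$, whose sum has expectation $\preceq I$. The sum differs from its expectation by $O_P((L\log k)^{1/2}+L\log k)$ (Tropp (2012)).

(1.5) Let $S$ be a standard $k\times k$ Wishart matrix with $n$ degrees of freedom, $k\to\infty$, $k/n\to0$, and $W=(nk)^{-1/2}(S-nI)$. The spectral distribution of $W$ tends in probability to the semicircle law on $[-2,2]$ (Bai and Yin (1988)), and $\|W\|\le2+o_P(1)$ (Davidson and Szarek (2001)).

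**2. The risk of an arbitrary estimate.** The first lower bound joins the argument of Huber (1964) for the median with the classical bound for the mean.

THEOREM 2.1. *If $\tau^2<1+\frac\pi2r^2$, then $\liminf R_N(T_N;\tau)\ge\frac12$ for every $(T_N)$.*

PROOF. Define $B$ by $2(1-\varepsilon)\Phi(B)=1$, where $\Phi$ is the standard normal cdf. Then $B\sim(\pi/2)^{1/2}\varepsilon$. Fix a unit vector $u$. For $c\perp u$, let $Q_c$ have $1-\varepsilon$ times the larger of the densities of $P_{c+Bu}$ and $P_{c-Bu}$. This is a probability measure, and it belongs to both neighborhoods $\mathcal P_{N,c\pm Bu}$.

Under $Q_c$ the component of an observation along $u$ has a law free of $c$. It is independent of the other components, which are normal with mean $c$. Give $c$ the standard normal prior on $u^\perp$. The posterior is normal with covariance $(N+1)^{-1}I$. By Anderson's inequality, the component of $T_N-c$ in $u^\perp$ has squared length at least $(1-o_P(1))s^2$. For at least one of the two signs, $|T_N\cdot u\mp B|\ge B$. Hence the two error probabilities, averaged over $c$, add up to at least $1-o(1)$. □

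Gross errors can also act along a direction that cannot be found at all. For small $r$ this does more harm.

THEOREM 2.2. *If $r<1$, there is a $\tau$ with $\tau^2>1+\frac\pi2r^2$ such that $R_N(T_N;\tau)\to1$ for every $(T_N)$. Moreover, $\tau^*(r)^2\ge1+r^2\log(1/(2r^2))$.*

PROOF. Let $g$ be a square integrable probability density with respect to $\mathcal N(0,1)$, with coefficients $g_j$ in the orthonormal Hermite basis. Put $\Xi_g(\rho)=\sum_{j\ge2}g_j^2\rho^j$, and assume that, for some $\kappa<1$,

$$r^2\,\Xi_g(\rho)\le-\tfrac\kappa2\log(1-\rho^2),\qquad0\le\rho<1.\tag{2.1}$$

We show that the risk tends to one whenever $\tau^2<1+r^2g_1^2$.

Let $c$ be standard normal in $\mathbb R^k$, and let $u$ be independent of $c$ and uniform on the unit sphere. Put $\delta=\varepsilon g_1/(1-\varepsilon)$, $\theta=c-\delta u$ and $dH=g(u\cdot(x-c))\,dP_c$. As a function of $u\cdot(x-c)$, the density $dQ/dP_c$ has the Hermite coefficients

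$$\ell_j=(1-\varepsilon)(-\delta)^j(j!)^{-1/2}+\varepsilon g_j .$$

Thus $\ell_0=1$ and $\ell_1=0$. Let $L_u=dQ^N/dP_c^N$, and let $E_0$ refer to sampling from $P_c$. With $\rho=u\cdot u'$, $\kappa<\kappa'<1$ and $N$ large,

$$E_0L_uL_{u'}=\Big(1+\sum_{j\ge2}\ell_j^2\rho^j\Big)^N\le\exp\{kr^2\Xi_g(|\rho|)+o(k)\rho^2\}\le(1-\rho^2)^{-\kappa'k/2}.$$

For independent uniform $u,u'$, the density of $\rho$ is $O(k^{1/2})(1-\rho^2)^{(k-3)/2}$. Therefore

$$E_0(E_uL_u)^2=O(1),\qquad E_0\|E_uL_uuu^\top\|_F^2=O(1/k).\tag{2.2}$$

Under sampling from $P_c$ we have $|T_N-c|^2\ge(1-o_P(1))s^2$, as in the previous proof. By the first part of (2.2) this remains true under sampling from $Q$. Let $w$ be the unit vector along $T_N-c$. By the second part, $E(u\cdot w)^2=O(k^{-1/2})$ under sampling from $Q$. The claim now follows from

$$|T_N-\theta|^2\ge(1-|u\cdot w|)(|T_N-c|^2+\delta^2).$$

For $g^0(z)=(2\pi)^{1/2}z^+$ we have $g_1^0=(\pi/2)^{1/2}$ and

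$$\Xi_{g^0}(\rho)=\int_0^\rho\arcsin t\,dt\le-\tfrac12\log(1-\rho^2).$$

Take $g=(1-\lambda)g^0+\lambda\exp(2z-2)$. Then $g_1>g^0_1$ and $\Xi_g^{1/2}\le\Xi_{g^0}^{1/2}+\lambda e^2\rho$. If $r<1$, condition (2.1) holds for small $\lambda>0$, which proves the first assertion. For the second take $g=\exp(mz-m^2/2)$ with $2r^2e^{m^2}<1$, and note that $g_1=m$ and $\Xi_g(\rho)\le e^{m^2}\rho^2$. When $2r^2\ge1$, the second assertion follows from Theorem 2.1. □

**3. The minimax result.** We now state the upper bound.

THEOREM 3.1. *Assume* (1.1) *and* (1.2). *There is a sequence $(T_N)$, depending on $r$, such that*

$$R_N(T_N;\tau)\to0\quad\text{whenever}\quad\tau^2>1+\max\Big\{\frac\pi2r^2,\ r+r^2\Big\}.\tag{3.1}$$

*Under $P_\theta^N$ it differs from the sample mean by $o_P(s)$. In particular,*

$$\tau^*(r)^2=1+\frac\pi2r^2\qquad\text{for all }r\ge\frac2{\pi-2}.\tag{3.2}$$

REMARKS. (1) For all $r$ we have $1+r+r^2\le1.26(1+\frac\pi2r^2)$. So the upper and lower bounds for $\tau^*(r)$ never differ by more than 13 percent.

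(2) In the range of (3.2), $\tau^*(r)^2$ is also the limit of the minimax expectation of $\min\{L,|T_N-\theta|^2/s^2\}$, for every $L\ge2\tau^*(r)^2$. For the lower bound, average over the two signs in the proof of Theorem 2.1.

The rest of this section contains the deterministic part of the proof. In the following definition, $\mu$ stands for the gross errors and $a$ for the error of a preliminary estimate, both in units of $s$. On the range of $\Pi$ this estimate is the mean. We seek a correction to it within a space $U$ of bounded dimension. Fix an integer $J$ and positive constants $M$ and $C_1$.

DEFINITION 3.2. A *configuration*, in any dimension $k$, consists of:

- mutually orthogonal vectors $v_1,\dots,v_J$, each of length zero or one, with span $U$;
- an orthogonal projection $\Pi$ with $\Pi U=0$;
- a compactly supported measure $\mu\ge0$ and a vector $a\in U\oplus\operatorname{ran}\Pi$,

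such that

$$\mu(1)\le r,\qquad\Pi\mu(xx^\top)\Pi\preceq M\Pi,\qquad|a|\le C_1,\qquad\Pi a=-\Pi\mu(x).\tag{3.3}$$

The data will carry information on the signed measure $\nu=\mu+(a\cdot x)\gamma$, which satisfies $\nu(\Pi x)=0$. Put

$$\mathcal E_w(x)=\exp(iw\cdot x+\tfrac12|w|^2),\qquad F(w)=\nu(\mathcal E_w),\qquad D(w)=\Pi\nabla F(w).\tag{3.4}$$

Extend $v_1,\dots,v_J$ to an infinite sequence as follows. For $l>J$, let $v_l$ be the real or the imaginary part of $D(w)$, where $w$ is a rational linear combination of $v_1,\dots,v_{l-1}$. The schedule of combinations and parts is fixed once and for all, in such a way that every finite rational combination eventually occurs with both parts.

The *profile* $p$ of the configuration is the countable list of all inner products $v_l\cdot v_m$ and of all values $F(w)$ at finite rational combinations $w$. By (3.3) and induction, each entry is bounded by a constant that does not depend on the configuration. So all profiles lie in a compact metrizable product $\mathcal K$ of intervals and discs.

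The *target* of the configuration is

$$y=(a\cdot v_1,\dots,a\cdot v_J,|\Pi a|)\in\mathbb R^{J+1}.$$

Note that $|y|=|a|$, and that $|a-\sum_{l\le J}c_lv_l|\le|y-(c,0)|$ for $c\in\mathbb R^J$. Let $\mathcal S$ be the closure of the set of pairs $(p,y)$ arising from configurations. It is compact.

LEMMA 3.3. *Put $K=\max\{\frac\pi2r^2,Mr\}$. For every $p\in\mathcal K$ there is a $c\in\mathbb R^J$ such that $|y-(c,0)|^2\le K$ whenever $(p,y)\in\mathcal S$.*

PROOF. By compactness and the minimax theorem it suffices to prove the following. Given finitely many $(p,y_j)\in\mathcal S$ and probabilities $\alpha_j$, there is a $c$ with $\sum\alpha_j|y_j-(c,0)|^2\le K$.

*A common space.* For each $j$ choose a sequence of configurations whose profiles and targets tend to $(p,y_j)$. Objects of the $j$th sequence carry the subscript $j$, and "lim" refers to these sequences.

Let $\mathcal H$ be the real Hilbert space spanned by vectors $v_1,v_2,\dots$ with the inner products listed in $p$. Let $\Pi$ also denote the projection of $\mathcal H$ onto $\{v_1,\dots,v_J\}^\perp$. After passing to subsequences, there are $h_j\in\mathcal H$ with $|h_j|\le|y_j|$ and $\lim a_j\cdot v_l=\langle h_j,v_l\rangle$ for all $l$. Put

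$$\beta_j^2=|y_j|^2-|h_j|^2,\qquad\bar h=\sum\alpha_jh_j,\qquad d_j=h_j-\bar h,$$

$$\Gamma=\sum\alpha_j|d_j|^2,\qquad\Lambda=|\Pi\bar h|^2+\sum\alpha_j\beta_j^2 .$$

Then $\lim|\Pi a_j|^2=\beta_j^2+|\Pi h_j|^2$. The choice $c_l=\langle\bar h,v_l\rangle$ gives

$$\sum\alpha_j|y_j-(c,0)|^2=\Gamma+\Lambda.\tag{3.5}$$

*Test functions.* Let $f$ be a real trigonometric polynomial with rational frequencies in finitely many variables $z_l$. In a configuration, substitute $z_l=v_l\cdot x$. By (3.4),

$$\nu(e^{iw\cdot x})=e^{-|w|^2/2}F(w),\qquad\nu(\Pi x\,e^{iw\cdot x})=-ie^{-|w|^2/2}\big(D(w)-F(w)\Pi w\big).$$

Thus $\nu(f)$ is a continuous function of the profile. The vector $\nu(f\,\Pi x)$ is a finite combination of the $v_l$, $l>J$, with coefficients that are continuous functions of the profile. So these quantities have limits $\bar\nu(f)\in\mathbb R$ and $n(f)\in\Pi\mathcal H$, which are linear in $f$ and *the same for all $j$*.

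Call a family $(f_j)$ of such polynomials admissible if each $f_j$ is odd and, identically in $z$,

$$\sum\alpha_jf_j=0,\qquad\sum\alpha_jf_j^2\le1.\tag{3.6}$$

Let $X$ be the isonormal process on $\mathcal H$. With $z_l=X(v_l)$, put

$$S=\sum\alpha_jE[X(h_j)f_j]=\sum\alpha_jE[X(d_j)f_j],\qquad\omega_j=1+(S/r)f_j .$$

By parity,

$$\mu_j(\omega_j^2)=\nu_j(\omega_j^2)-2(S/r)\,\gamma((a_j\cdot x)f_j).$$

The function $\sum\alpha_j\omega_j^2$ is even and at most $1+S^2/r^2$. On even functions $\nu$ agrees with $\mu$, which is positive and has mass at most $r$. Hence

$$0\le\lim\sum\alpha_j\mu_j(\omega_j^2)=\bar\nu\Big(\sum\alpha_j\omega_j^2\Big)-\frac{2S^2}r\le r-\frac{S^2}r .\tag{3.7}$$

*A bound for $\Lambda$.* Let $\tilde d_j$ be a finite combination of the $v_l$. In the $j$th sequence put $g_j=\Pi(a_j-\tilde d_j)$. By parity, and since $\nu_j(\Pi x)=0$,

$$\mu_j(\omega_j\,g_j\cdot x)=(S/r)\,\nu_j(f_j\Pi x)\cdot g_j-a_j\cdot g_j .$$

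Pass to the limit, and then let $\tilde d_j\to d_j$ in $\mathcal H$. The right side tends to

$$(S/r)\langle n(f_j),\bar h\rangle-\beta_j^2-\langle\Pi h_j,\Pi\bar h\rangle .$$

The average of these numbers is $-\Lambda$, because $\sum\alpha_jn(f_j)=0$. In the same way $\sum\alpha_j|g_j|^2\to\Lambda$. By (3.3), $\mu_j((g_j\cdot x)^2)\le M|g_j|^2$. The Cauchy–Schwarz inequality and (3.7) now give $\Lambda^2\le(r-S^2/r)M\Lambda$. Therefore

$$S^2\le r^2,\qquad\Lambda\le Mr(1-S^2/r^2).\tag{3.8}$$

*The choice of $(f_j)$.* Approximate the $d_j$ by finite combinations $d_j'$ whose coefficients have $\alpha$-average zero. Let $L_j(z)$ be the corresponding linear forms. For $\zeta>0$, the functions

$$L_j\Big/\Big(\zeta+\big(\textstyle\sum_i\alpha_iL_i^2\big)^{1/2}\Big)$$

are continuous and odd, and they satisfy the convex conditions (3.6). Multiply them by a common even cutoff function, extend them periodically with a large period in $2\pi\mathbb N$, and take Fejér means. This gives admissible families that converge to them boundedly and pointwise.

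Letting $\zeta\to0$ and $d_j'\to d_j$, we see that $S$ can be brought arbitrarily close to

$$E\Big(\sum\alpha_jX(d_j)^2\Big)^{1/2}\ge\Big(\sum\alpha_j(E|X(d_j)|)^2\Big)^{1/2}=(2\Gamma/\pi)^{1/2}.$$

Put $\lambda=2\Gamma/(\pi r^2)$. By (3.8), $\lambda\le1$ and

$$\Gamma+\Lambda\le\lambda\,\tfrac\pi2r^2+(1-\lambda)Mr\le K .$$

In view of (3.5) the lemma is proved. □

COROLLARY 3.4. *For $\eta>0$ there are a $\delta>0$ and a measurable map $c:\mathcal K\to\mathbb R^J$ with finitely many values, such that $|y-(c(\hat p),0)|^2\le K+\eta$ whenever $(p,y)\in\mathcal S$ and $\operatorname{dist}(p,\hat p)\le\delta$.*

PROOF. Since $\mathcal S$ is compact, the point $c$ that Lemma 3.3 assigns to $p_0$ gives the bound $K+\eta$ for all $p$ in some open ball around $p_0$. Cover $\mathcal K$ by finitely many of the concentric balls of half the radius. Let $\delta$ be the smallest radius in this cover, and assign to $\hat p$ the point $c$ of the first ball that contains it. □

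**4. Construction of a minimax estimate.** Fix $\eta\in(0,\frac18)$. Split the sample into four auxiliary blocks of size $\lfloor\eta N\rfloor$ and a main block, which consists of the rest. Put $\sigma=(1-4\eta)^{-1/2}$. The letter $n$ denotes the size of the block under discussion.

We argue along an arbitrary sequence of pairs $(\theta,H)$, so that all statements hold uniformly. When a block is treated, the blocks used before it are held fixed, within the events of probability tending to one that were described for them.

Compute Tukey's median of the first auxiliary block and take it as the origin. By (1.3) we may assume that

$$\theta=st,\qquad|t|\le C_0=C_0(r,\eta).$$

The second auxiliary block serves to remove outliers that are atypical in a positive fraction of all directions. For symmetric $G$ with $\|G\|\le1$, put $q_G(x)=(x^\top Gx-\operatorname{tr}G)/k$.

LEMMA 4.1. *There are numbers $\zeta_N\to0$ and a set $A\subset\{|x|^2\le2k\}$, determined by the second auxiliary block, such that with probability tending to one*

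$$NP_\theta(A^c)\le\zeta_N,\qquad\sup_GH(1_A|q_G|)\le\zeta_N.\tag{4.1}$$

PROOF. By a diagonal argument it suffices to obtain the bound $9\zeta$ for each fixed $\zeta\in(0,1)$. Note that $\varepsilon n/k\to\infty$. We may assume that the number of outliers lies between $\varepsilon n/2$ and $2\varepsilon n$.

We claim that, with probability tending to one, for every $G$ fewer than $\zeta\varepsilon n/2$ clean observations have $|q_G|>\zeta$. Otherwise, changing the sign of $G$ if necessary, some $m=\lceil\zeta\varepsilon n/4\rceil$ of them have $q_G>\zeta$. Let $\sigma_1,\dots,\sigma_k$ be the singular values of their data matrix divided by $m^{1/2}$, and let $d^2=\sum(\sigma_i-1)^2$. Then

$$\zeta k<\sum|\sigma_i^2-1|\le d(d+2k^{1/2}),$$

so that $d>\zeta k^{1/2}/3$. For a fixed set of $m$ clean observations, $d$ is an $m^{-1/2}$-Lipschitz function of the data. Its mean is at most $(k(k+1)/m)^{1/2}+|\theta|=o(k^{1/2})$. So the event in question has probability at most $\exp(-\zeta^2km/32)$. There are at most $N^m$ such sets, and $\log N=o(k)$. This proves the claim.

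Start with $B_0=\{|x|^2\le2k\}$. As long as there is a $G$ for which $B_j\cap\{|q_G|>\zeta\}$ contains more than $\zeta\varepsilon n$ observations, call it $G_{j+1}$ and put $B_{j+1}=B_j\cap\{|q_G|\le\zeta\}$. Each step removes at least $\zeta\varepsilon n/2$ outliers, so there are at most $4/\zeta$ steps. Define

$$A=B_0\cap\bigcap_j\{|q_{G_j}|\le\zeta/2\}.$$

Then $P_\theta(A^c)$ is exponentially small in $k$, which gives the first assertion.

Let $\chi$ be one on $[0,1]$, zero on $[2,\infty)$, and linear in between. Put

$$\phi=1_{B_0}\min\Big\{1-\chi(|q_G|/\zeta),\ \min_j\chi(2|q_{G_j}|/\zeta)\Big\}.$$

Because the procedure has stopped, the average of $\phi$ over the outliers is at most $2\zeta$, for every $G$.

On $B_0$ we have $\|xx^\top-I\|_F^2\le5k^2$. Since $\|\cdot\|_*\le k^{1/2}\|\cdot\|_F$, the Rademacher average of the class $\{1_{B_0}q_G\}$ over $m'$ points is at most $(5k/m')^{1/2}$. By symmetrization and contraction, the average of $\phi$ over the outliers is $H(\phi)+o_P(1)$, uniformly in $G$ and in the at most $4/\zeta$ matrices $G_j$.

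Now $\phi=1$ on $A\cap\{|q_G|\ge2\zeta\}$, and $|q_G|\le3$ on $B_0$. Hence $H(1_A|q_G|)\le2\zeta+6\zeta+o_P(1)$. □

Put $\mu=r1_AH$ and $b=\mu(x)$. For any block not yet used, define

$$Y(f)=s^{-1}\Big(n^{-1}\sum f(X_i)1_A(X_i)-(1-\varepsilon)\gamma(f)\Big).$$

By (4.1), with probability tending to one no clean observation of these blocks falls outside $A$. In the analysis we therefore omit the factor $1_A$ for clean observations. Then

$$EY(f)=\mu(f)+(1-\varepsilon)\frac{P_\theta(f)-\gamma(f)}s,\qquad\operatorname{Var}Y(f)\le\frac{P_\theta(|f|^2)+s\mu(|f|^2)}{s^2n}.\tag{4.2}$$

The main block is used to find the directions in which the outliers have a large second moment. The next lemma is a version, for growing rank and unbounded spikes, of the eigenvector formulas of Benaych-Georges and Nadakuditi (2011).

LEMMA 4.2. *For $\lambda>1$ there is a $z_0>2$ with the following property. Let $W$ be as in* (1.5). *Let $\Delta$ be nonrandom and symmetric, with $\|\Delta\|_*=o(k)$ and $\Delta\succeq-CI$. Let $Z=W+\Delta+o_P(1)$ be symmetric, and let $V$ be spanned by its eigenvectors with eigenvalues above $z_0$. Then $\dim V=o_P(k)$, and with probability tending to one $v^\top\Delta v\le\lambda$ for all unit vectors $v\perp V$.*

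PROOF. Choose $1<\lambda_0<\lambda_1<\lambda$ and put $z_i=\lambda_i+1/\lambda_i$. Eigenvalues of $\Delta$ of modulus at most $(\|\Delta\|_*/k)^{1/2}$ can be moved into the remainder. So we may assume that $\Delta$ has rank $o(k)$. By interlacing, at most $\operatorname{rank}\Delta$ eigenvalues of $Z$ exceed any fixed number above 2, with probability tending to one.

Let $g(z)=(z-(z^2-4)^{1/2})/2$ be the Stieltjes transform of the semicircle law. Let $z$ range over a compact set in the upper half plane, and let $G(z)$ be the compression of $(z-(Z-\Delta))^{-1}$ to the range of $\Delta$. The law of $W$ is orthogonally invariant. Hence, for a fixed unit vector $u$, the number $u^\top(z-W)^{-1}u$ deviates from the normalized trace by a given amount only with probability exponentially small in $k$. A net of $\exp(o(k))$ unit vectors in the range of $\Delta$ shows that $G(z)=g(z)I+o_P(1)$, uniformly in $z$.

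By the resolvent identity, the compression of $(z-Z)^{-1}$ is $(G(z)^{-1}-\Delta)^{-1}$. Put $R=(g(z)^{-1}-\Delta)^{-1}$. Since $\operatorname{Im}g(z)^{-1}\ge\operatorname{Im}z$, both $R$ and $\Delta_+^{1/2}R$ are bounded, however large $\Delta$ may be. The compression equals $R+R\,o_P(1)\,R$, and so

$$\Delta_+^{1/2}(z-Z)^{-1}\Delta_+^{1/2}=\Delta_+R+o_P(1).\tag{4.3}$$

For real $y$, the function $(g(z)^{-1}-y)^{-1}$ is the Stieltjes transform of a probability measure $\rho_y$. If $y>1$, this measure has an atom of mass $1-y^{-2}$ at $y+1/y$.

Take $1<\kappa<\lambda/\lambda_1$. Let $f$ be $\kappa$ times the Poisson integral, at a small fixed height, of the indicator of $[-C-4,(z_0+z_1)/2]$. The height can be chosen so that

$$0\le f\le\kappa,\qquad f\ge1\ \text{ on }[-C-3,z_0],\qquad xf(x)\le\kappa(\lambda_1-1)\ \text{ for }x\ge z_1 .$$

Then $y\rho_y(f)\le\kappa\lambda_1$ for all $y>0$. This is clear for $y\le\lambda_1$. For $y>\lambda_1$ it follows from $y\rho_y(f)\le\kappa/y+yf(y+1/y)$.

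Integrating the imaginary part of (4.3) along the segment gives

$$\|\Delta_+^{1/2}f(Z)\Delta_+^{1/2}\|\le\kappa\lambda_1+o_P(1).$$

The projection $\Pi$ onto $V^\perp$ satisfies $\Pi\preceq f(Z)$ with probability tending to one. Since $\|\Pi\Delta_+\Pi\|=\|\Delta_+^{1/2}\Pi\Delta_+^{1/2}\|$, the assertion follows. □

From the main block compute $Z=\sigma^{-1}Y(xx^\top-I)$. Define $V$ as in the lemma, with $\lambda=1+\eta$. Let $\Pi$ be the projection onto $V^\perp$, and put

$$M=r+\sigma(1+2\eta).$$

LEMMA 4.3. *We have $\dim V=o_P(k)$, and $\Pi\mu(xx^\top)\Pi\preceq M\Pi$ with probability tending to one. For the main block,*

$$|\Pi(Y(x)-t)|^2=|\Pi b|^2+\sigma^2+o_P(1).\tag{4.4}$$

PROOF. Let $\hat\mu$ put mass $(sn)^{-1}$ on each outlier of the main block that lies in $A$. Variance bounds give $\hat\mu(1)=\mu(1)+o_P(1)$ and $E|\hat\mu(x)-b|^2\le2rk/(sn)=O(s)$.

Put $\Sigma=\mu(xx^\top)+I$. Apply (1.4) with $L=2k/(sn)=O(s)$. Since $s\log k\to0$,

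$$\Sigma^{-1/2}(\hat\mu(xx^\top)+I)\Sigma^{-1/2}=I+o_P(1).\tag{4.5}$$

By (4.1), $\|\mu(xx^\top-I)\|_*=o(k)$, and $\operatorname{tr}\Sigma=O(k)$. Hence $\Delta=\sigma^{-1}\hat\mu(xx^\top-I)$ has $\|\Delta\|_*=o_P(k)$. Also $\Delta\succeq-\hat\mu(1)I$.

Form $W$ from the centered Wishart matrix of the clean observations, and write their mean as $\theta+s\xi$. Given the outliers, $\xi$ is spherically normal and independent of $W$, and $|\xi|^2=\sigma^2+o_P(1)$. With $Z'=W+\Delta$,

$$Z=Z'+o_P(1),\qquad Y(x)=t+b+\xi+o_P(1).$$

The first two assertions follow from Lemma 4.2, applied conditionally on the outliers, and (4.5). They imply $|\Pi b|^2\le rM$. The vector $b$ itself need not be bounded.

It remains to show that $\Pi\xi=\xi+o_P(1)$ and $\xi\cdot\Pi b=o_P(1)$. We use the fact that $f(Z)-f(Z')=o_P(1)$ for every continuous $f$ of compact support. This is seen by approximating $f$ uniformly by linear combinations of resolvents.

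Take $0\le f\le1$, equal to one on $[-r-4,z']$ and to zero above $z_0$, where $2<z'<z_0$. Then $f(Z)\Pi=f(Z)$. The matrix $I-f(Z')$ has rank $o_P(k)$ and is conditionally independent of $\xi$. Hence $f(Z)\xi=\xi+o_P(1)$. This gives the first claim, and also

$$\xi\cdot\Pi b=\xi\cdot f(Z)b+o_P(1).$$

Now $bb^\top\preceq r\Sigma$. By (4.5), there is a constant $C$ such that, with probability tending to one, $Z'+CI\succeq I$ and $\Sigma\preceq C(Z'+CI)$. So $b=(Z'+CI)y$ with $y$ bounded. With $f_1(x)=(x+C)f(x)$ we obtain $f(Z)b=f_1(Z')y+o_P(1)$. The vector $f_1(Z')y$ is bounded and conditionally independent of $\xi$, so its inner product with $\xi$ is $o_P(1)$. □

Inside $V$ the sampling error is negligible. The third auxiliary block reduces this space to bounded dimension. Subscripts $U$ and $V$ denote orthogonal projections.

LEMMA 4.4. *There are an integer $J=J(r,\eta)$ and a subspace $U\subset V$ of dimension at most $J$, determined by $V$ and the third auxiliary block, such that $|t_V-t_U|\le\eta$ with probability tending to one.*

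PROOF. Let $\mathcal C$ consist of the intersections of at most $J$ open or closed halfspaces with normals in $V$. Its VC dimension is $o(k)$. So the empirical measure $\hat Q$ of the block satisfies $\sup_{\mathcal C}|\hat Q-Q|=o_P(s)$. With probability tending to one, $t_V$ therefore belongs to

$$\mathcal L=\{u\in V:\ |u|\le C_0,\ \ \hat Q\ge(1-\varepsilon)P_{su}-s/J\ \text{ on }\mathcal C\}.$$

Take $u_1,\dots,u_J\in\mathcal L$. Partition $\mathbb R^k$ into sets $B_j\in\mathcal C$ on which $u_j\cdot x$ is maximal. Summing the defining inequalities and using $e^y\ge1+y$, we get

$$1+s\ge(1-\varepsilon)\sum_jP_{su_j}(B_j)\ge(1-\varepsilon)\big(1+s\gamma(\max_ju_j\cdot x)-\tfrac12s^2C_0^2\big).$$

Thus $\gamma(\max_ju_j\cdot x)\le r+2$ for large $N$. By Sudakov's minoration, if $J=J(r,\eta)$ is large enough, the $u_j$ cannot be $\eta$-separated. Let $U$ be the span of a maximal $\eta$-separated subset of $\mathcal L$. □

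Let $v_1,\dots,v_J$ be an orthonormal basis of $U$, padded with zeros, and put

$$a=t_U-\Pi b.$$

Together with $\mu$ and $\Pi$, this is a configuration, with $C_1=C_0+(rM)^{1/2}$. The vectors $v_l$, $l>J$, are unknown, and we shall estimate them only with errors of order one. The profile, however, can be recovered.

LEMMA 4.5. *Any fixed finite set of entries of the profile can be estimated with error $o_P(1)$ from the fourth auxiliary block.*

PROOF. Let $\xi,\xi_1,\xi_2,\dots$ denote independent $\mathcal N(0,\Pi/k)$ vectors. We first show that $F$ and $D$ do not react to such noise. Let $w$ be nonrandom and bounded, and let

$$\hat w=w+\sum_{l\le m}\kappa_l\xi_l+\rho.\tag{4.6}$$

Here $m$ is fixed, the $\kappa_l=O_P(1)$ are arbitrary random coefficients, and $\rho=o_P(1)$ lies in $V^\perp$. We claim that

$$F(\hat w)=F(w)+o_P(1),\qquad D(\hat w)=D(w)+o_P(1).\tag{4.7}$$

Put $\varphi(w)=\mu(e^{iw\cdot x})$ and $\psi(w)=\Pi\mu(xe^{iw\cdot x})$. Then

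$$F(w)=e^{|w|^2/2}\varphi(w)+ia\cdot w,\qquad D(w)=e^{|w|^2/2}\big(i\psi(w)+\varphi(w)\Pi w\big)+i\Pi a .\tag{4.8}$$

By (3.3), $\varphi$ and $\psi$ are bounded and Lipschitz along $V^\perp$, with constants depending only on $r$ and $M$. Using a finite net for the coefficients, we need therefore prove (4.7) only for $\hat w=w+\kappa\xi$ with $\kappa$ fixed.

Taking the expectation of $\varphi(\hat w)$ or $\psi(\hat w)$ inserts the factor $\exp(-\kappa^2|\Pi x|^2/2k)$ under the integral. By (4.1) with $G=\Pi$, and since $\dim V=o(k)$, this factor tends to $\lambda=e^{-\kappa^2/2}$ in $L^2(\mu)$. With (3.3) it follows that

$$E\varphi(\hat w)=\lambda\varphi(w)+o(1),\qquad E\psi(\hat w)=\lambda\psi(w)+o(1).$$

The Poincaré inequality gives $\operatorname{Var}\varphi(\hat w)=O(1/k)$.

The derivative of $\psi$ along $V^\perp$ at $\hat w$ is $i\varphi(\hat w)\Pi+iB$, where

$$B=\Pi\mu\big((xx^\top-I)e^{i\hat w\cdot x}\big)\Pi .$$

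By (3.3), $\|B\|\le M+r$. By (4.1), applied to the real and imaginary parts, $\|B\|_*\le2rk\zeta_N$. Hence $\|B\|_F^2=o(k)$. The Poincaré inequality, applied to the coordinates of $\psi(\hat w)-i\lambda\varphi(w)\kappa\xi$, shows that their variances sum to $o(1)$. Thus

$$\varphi(\hat w)=\lambda\varphi(w)+o_P(1),\qquad\psi(\hat w)=\lambda\big(\psi(w)+i\varphi(w)\kappa\xi\big)+o_P(1).$$

Moreover, $|\hat w|^2=|w|^2+\kappa^2+o_P(1)$ and $a\cdot\xi=o_P(1)$. On substitution in (4.8) the factor $\lambda$ cancels, and so do the two terms in $\xi$. This proves (4.7).

Next divide the block into a fixed number of equal parts, each to be used once. For bounded $w\in U\oplus V^\perp$, determined by earlier parts, compute from a new part

$$\hat F(w)=Y(\mathcal E_w-i\,\Pi w\cdot x),\qquad\hat D(w)=\Pi\,Y\big(ix(\mathcal E_w-1)+w\mathcal E_w\big).$$

We have $P_\theta(\mathcal E_w)=e^{iw\cdot\theta}$ and $P_\theta((ix+w)\mathcal E_w)=i\theta e^{iw\cdot\theta}$. By (4.2) and the definition of $a$, the conditional means of these statistics are $F(w)+O(s)$ and $D(w)+O(s)$. The variance of $\hat F(w)$ is $O(1/k)$.

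The outliers contribute $O(s)$ to the total variance of $\hat D(w)$. For a clean observation, let $g^\perp$ be the component of $X-\theta$ orthogonal to $w$. Its summand in $\hat D(w)$ is $i(\mathcal E_w-1)\Pi g^\perp$ plus a vector with mean $O(s^2)$ and bounded second moment. The latter vectors contribute $o_P(1)$. Given the coins and the numbers $w\cdot X$, the vectors $g^\perp$ are independent and standard normal on $w^\perp$, and their coefficients are bounded. Since $s^2n\asymp k$, we obtain, after adjoining one independent normal coordinate along $w$,

$$\operatorname{Re}\hat D(w)=\operatorname{Re}D(w)+\kappa\xi+o_P(1).\tag{4.9}$$

Here $\kappa$ is bounded, $\xi$ is independent of the past, and the remainder lies in $V^\perp$. The same holds for the imaginary part.

Now run the recursion that defines the $v_l$, with $\hat D$ in place of $D$, starting from the known $v_1,\dots,v_J$. By (4.7), (4.9) and induction, each resulting vector has the form

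$$\hat v_l=v_l+\kappa_l\xi_l+o_P(1).$$

Every fixed rational combination $\hat w$ of these is of the form (4.6). So $\hat F(\hat w)$ estimates $F(w)$ consistently. A second, independent run gives vectors $\hat v_l'$, and then $\hat v_l\cdot\hat v_m'=v_l\cdot v_m+o_P(1)$. □

Distance in $\mathcal K$ is controlled, to any prescribed accuracy, by finitely many entries. So the lemma provides a $\hat p\in\mathcal K$ that lies within the distance $\delta$ of Corollary 3.4 from the true profile, with probability tending to one. With $Y(x)$ computed from the main block, define

$$T_{N,\eta}=s\Big(\sum_{l\le J}c_l(\hat p)v_l+\Pi Y(x)\Big),\tag{4.10}$$

where the origin is still at Tukey's median.

PROOF OF THEOREM 3.1. Decompose the error along $U$, $V\ominus U$ and $V^\perp$. By (4.4), Lemma 4.4 and Corollary 3.4,

$$\begin{aligned}s^{-2}|T_{N,\eta}-\theta|^2&=\Big|\sum c_lv_l-t_U\Big|^2+|t_V-t_U|^2+|\Pi b|^2+\sigma^2+o_P(1)\\&\le\Big|a-\sum c_lv_l\Big|^2+\eta^2+\sigma^2+o_P(1)\\&\le\max\{\tfrac\pi2r^2,Mr\}+\eta+\eta^2+\sigma^2+o_P(1).\end{aligned}$$

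As $\eta\to0$ we have $\sigma\to1$ and $M\to r+1$.

If $Q=P_\theta$, all observations may be regarded as clean, and $Z=W+o_P(1)$. Then $V=\{0\}$ with probability tending to one, and $T_{N,\eta}$ is the mean of the main block. The mean squared distance of the latter from the full sample mean is $(\sigma^2-1+o(1))s^2$.

Let $\eta=\eta_N$ tend to zero sufficiently slowly. This gives (3.1) and the assertion on efficiency. Finally, $\frac\pi2r^2\ge r+r^2$ exactly when $r\ge2/(\pi-2)$, so (3.2) follows from Theorem 2.1. □

**5. Complementary remarks.** The two terms in (3.1) have different origins. The term $\frac\pi2r^2$ accounts for parameter values whose neighborhoods overlap, so that no test can separate them. The term $r+r^2$ accounts for outliers whose second moment is too small to produce an outlying eigenvalue. Lemma 3.3 shows that a mixture of the two effects does no more harm than the larger of these bounds.

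The value of $\tau^*(r)$ for $r<2/(\pi-2)$ remains open, and so does the exact point at which (3.2) begins to hold. We do not claim that $r+r^2$ is sharp, since higher moments may reveal directions that the covariance matrix does not.

The construction establishes the attainable accuracy only. It uses the value of $r$, and we give neither a rate of convergence nor a bound on the amount of computation.

Positivity of $\mu$ enters (3.7) and the Cauchy–Schwarz step. The total variation neighborhoods of Rieder (1980) are therefore not covered. Lemma 4.5 needs independent blocks with a common law, so it does not cover outliers chosen after inspection of the clean data.
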